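# A Polynomially Faster Algorithm for the Complete Pareto Front of the Minimal Length Maximal Capacity Path Problem in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the paths between two vertices of a directed network with $n$ vertices and $m$ edges, evaluated by length and by bottleneck capacity. The Pareto optimal paths form $K$ classes of equivalent paths. Laskov and Marinov describe all classes in $O(K(m+n\log n))$ time, which amounts to one shortest path computation per class.

We show that dense networks require polynomially less. For arbitrary positive real lengths, we give a Las Vegas algorithm that computes all nondominated points, a path in every class, and distance labels describing every class, in expected time
$$\widetilde O\big(Kn\sqrt m\,/\min\{K,n\}^{1/65}\big).$$
For $m=\Theta(n^2)$ and $K\le n$ this is $\widetilde O(n^2K^{64/65})$. The digraphs of the classes can be written out in additional time almost linear in their total size. The gain is polynomial when $K=n^{\Omega(1)}$ and $m\ge n^2/\min\{K,n\}^{0.03}$. Sparse networks are not improved. The algorithm runs many copies of Dijkstra's algorithm together and uses the triangle listing theorem of Bringmann and Gorbachev.

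**Keywords:** combinatorial optimization, biobjective shortest path problem, Pareto front, min-plus product

## 1 Introduction

A route in a network is often judged both by its length and by the capacity of its narrowest edge. The two criteria usually conflict, so one asks for the *Pareto front*: the routes that cannot be improved in one criterion without a loss in the other.

This problem goes back to Hansen [1] and Martins [2]. The classical method finds a shortest path, deletes the edges whose capacity does not exceed the capacity of that path, and repeats. Laskov and Marinov [3] refine it to return a digraph for each of the $K$ classes of equivalent Pareto optimal paths. Their running time is
$$O(K(m+n\log n)). \tag{1}$$
Faster single-source algorithms such as [4] reduce only the logarithmic term. Other bounds are known for unit and small integer lengths [5]. For general lengths we know of no published bound polynomially below $Km$.

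There was evidence that no such bound exists. Computing the front amounts to following one distance while edges are deleted in a known order. Saha, Vassilevska Williams, Xu and Ye [6] proved that this needs $n^{4-o(1)}$ time in dense graphs under the Minimum-Weight 4-Clique hypothesis. Alman and Vassilevska Williams [7] recently refuted that hypothesis and gave a truly subcubic algorithm for all-pairs shortest paths. Further progress includes a faster deterministic min-plus product for real inputs [8] and triangle listing in subcubic time plus time almost linear in the output [9].

These results do not immediately speed up the front. Its classes live in $K$ different graphs, and a shortest path may have $n-1$ edges, while one min-plus product advances a path by a single edge. Standard divide and conquer for offline dynamic graphs (see, e.g., [10]) can use an $O(n^{3-\varepsilon})$ all-pairs algorithm once per $n$ edges. That costs $mn^{2-\varepsilon}$ whatever $K$ is, and beats (1) only when $K>n^{2-\varepsilon}$.

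The goal of this paper is an output-sensitive improvement of (1). Put $\bar K=\min\{K,n\}$. Theorem 2 computes a complete description of the front in expected time $\widetilde O(Kn\sqrt m/\bar K^{1/65})$. The digraphs of the classes take $\widetilde O(M^{1+o(1)})$ further time, where their total size $M$ is at most the size of the output of [3]. For $K\ge n$ the first bound is polynomially below (1) whenever $m\ge n^{1.97}$. A deterministic variant finds the nondominated points and the labels in $\widetilde O(Kn^2/\bar K^{0.0035})$ time. The results are asymptotic, and we make no claim of practical speed.

The main new step is a way for Dijkstra's algorithm [11] to settle $b$ vertices exactly, in about $b^2$ time, while postponing most relaxations. Every newly settled vertex is protected by a *guard*, and no two vertices share a guard. The postponed relaxations of many copies then form a few min-plus products.

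Several ingredients are borrowed. Scanning sorted adjacency lists lazily is due to Spira [12]. Settling vertices in rounds also appears in parallel algorithms such as [13]. Correcting a precomputed product for a few changes is standard in dynamic algebraic algorithms. Our product routine adapts known reductions to sparse inputs: it uses Fredman's trick [14], the sampled pivots of Chan, Vassilevska Williams and Xu [15], and hashed prefixes of ranks as in [8]. See also [7] and [9, Section D].

Section 2 formulates the general problem and two helper problems. Section 3 gives the algorithms with their proofs, and Section 4 concludes.

## 2 Problem formulation

### 2.1 Basic notations and definitions

A *network* $N=(V,E,f,g)$ is a digraph on $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges and no loops or parallel edges. An edge $e$ has a real *length* $f(e)>0$ and a *capacity* $g(e)\in(0,\infty]$. We assume that every vertex is reachable from vertex 1, so $m\ge n-1$.

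For a path $\alpha$, let $x(\alpha)$ be the sum of its edge lengths and $y(\alpha)$ the least of its edge capacities.

**Definition 1** A $(1,n)$-path $\alpha$ is *Pareto optimal* if no $(1,n)$-path $\beta$ has $x(\beta)\le x(\alpha)$ and $y(\beta)\ge y(\alpha)$ with at least one inequality strict. The Pareto optimal paths with the same values of $x$ and $y$ form a *class*. We denote the classes by $P_1,\dots,P_K$ and their *nondominated points* by $(x_i,y_i)$.

**Definition 2** The *threshold network* $N_t$ consists of $V$ and the edges of capacity at least $t$. The *labels* $d_i(v)$ and $d_i'(v)$ of the class $P_i$ are the distances from 1 to $v$ and from $v$ to $n$ in $N_{y_i}$. The *class digraph* $G_i$ is the union of the paths in $P_i$. We put $M=\sum_i|E(G_i)|$.

Any digraph whose $(1,n)$-paths are those of $P_i$ contains $G_i$. Hence the digraphs returned in [3] have at least $M$ edges in total.

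We work on a word RAM with $O(\log n)$-bit words and additional real cells. Reals are only added, subtracted and compared. The notation $\widetilde O$ hides powers of $\log n$.

### 2.2 The complete Pareto front problem

**Problem 1 (Complete Pareto front)** For every class $P_i$, compute its point $(x_i,y_i)$, its labels, and one of its paths. In the *explicit version*, also list the edges of $G_i$.

By Lemma 1 below, the labels decide in constant time whether an edge belongs to $G_i$, and $P_i$ is the set of $(1,n)$-paths of $G_i$. So both versions determine every Pareto optimal path.

We use two helper problems, each with a batch size $B\le n$.

**Problem 2 (Batch product)** We are given $E_0\subseteq E$, sets $S_1,\dots,S_B\subseteq V$, and reals $X[i,u]$ for $u\in S_i$. A *candidate* of the pair $(i,v)$ is a vertex $u\in S_i$ with $(u,v)\in E_0$. Its *value* is $X[i,u]+f(u,v)$. For every pair that has a candidate, find a candidate of least value, called a *minimizer*. In the *listing version* we are also given a set $Z$ of pairs, and must report all minimizers of these pairs.

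**Problem 3 (Batch of thresholds)** Given $t_1\le\dots\le t_B$, compute the distances from vertex 1 and a shortest path tree in every $N_{t_i}$.

## 3 The proposed shortest path algorithms

Besides Strassen's $O(\nu^{2.81})$ multiplication of $\nu\times\nu$ matrices [16], the main algorithm uses one external result.

**Theorem A** (Bringmann and Gorbachev [9, Theorem 1.3]) *The $\tau$ triangles of a graph with $\nu$ vertices can be listed deterministically in time $\nu^{135/46+o(1)}+\tau^{1+o(1)}$.*

Since $\tau\le\nu^3$, this time is at most $\nu^{o(1)}(\nu^{3-c}+\tau)$ with $c=3/46$. We use only that $0<c\le1/8$.

For a batch size $B\le n$, put
$$\mu=\lceil B^{2/(2+c)}\rceil,\qquad s=\mu^{c/4}=\Theta\big(B^{c/(4+2c)}\big),\qquad T=n\sqrt m/s .$$
The target cost per threshold is $T$. The notation $\widehat O$ hides powers of $\log n$ and a factor $\mu^{o(1)}$.

Consider a tripartite graph with parts of sizes $a_1,a_2,a_3$ and constant-time adjacency tests. Cut each part into pieces of at most $\mu$ vertices, and apply Theorem A to every triple of pieces. This lists the $\tau$ triangles in time
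$$\widehat O\big(\mu^{-c}(a_1+\mu)(a_2+\mu)(a_3+\mu)+\tau\big). \tag{2}$$

If $m<n^2/s^2$, then $m<T$, and one run of Dijkstra's algorithm already costs $\widetilde O(T)$. We call the other case, $m\ge n^2/s^2$, the *dense case*. In the dense case we put
$$h=\lceil s\sqrt m/n\rceil,\qquad r=\lceil sn/\sqrt m\,\rceil,\qquad \pi=s^2n/m. \tag{3}$$
Both quantities under the ceilings are at least 1. Since $\mu s^2=\Theta(B)$ and $s^4=\mu^c\le n$, we have
$$r=O(s^2)=O(B^{0.06}),\qquad r\mu=O(B),\qquad n\mu=O(m),\qquad \pi\le1. \tag{4}$$

### 3.1 Batch product

We solve Problem 2 in the dense case. Order the candidates of each pair by value, breaking ties by vertex number. The algorithm samples a set $R\subseteq V$. The *pivot* of a pair is its first candidate that lies in $R$, if there is one. The candidates preceding the pivot are then found as triangles in auxiliary graphs.

**Pairs without a pivot.** The graph $H_0$ has as parts the rows $1,\dots,B$ and two copies of $V$. Join $i$ to $u$ if $u\in S_i$. Join $u$ to $v$ if $(u,v)\in E_0$. Join $i$ to $v$ if $(i,v)$ has no pivot. The triangles are exactly the candidates of the pairs without a pivot.

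**Pairs with pivot $p$.** Let $I_p=\{i:p\in S_i\}$ and $O_p=\{v:(p,v)\in E_0\}$. Fix a vertex $u$. For $i\in I_p$ with $u\in S_i$, and for $v\in O_p$ with $(u,v)\in E_0$, define the keys
$$a_i=X[i,u]-X[i,p],\qquad b_v=f(p,v)-f(u,v).$$
Then $u$ precedes $p$ at $(i,v)$ if and only if
$$a_i<b_v,\quad\text{or}\quad a_i=b_v\ \text{ and }\ u<p. \tag{5}$$

Sort these rows by $a_i$, and let $\rho_i\in\{0,\dots,B-1\}$ be the position of row $i$. For a fixed $v$, the rows satisfying (5) form a prefix of this order. Binary search gives its size $\theta_v\le B$. Thus (5) is equivalent to $\rho_i<\theta_v$.

By considering the highest bit in which they differ, we see that $\rho_i<\theta_v$ if and only if some $k$ satisfies
$$\lfloor\theta_v/2^k\rfloor\ \text{is odd}\quad\text{and}\quad\lfloor\rho_i/2^k\rfloor=\lfloor\theta_v/2^k\rfloor-1. \tag{6}$$
Such a $k$ is unique, and $0\le k<\ell$, where $\ell=\lfloor\log_2B\rfloor+1$.

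Let $\phi:\{0,\dots,B\}\to\{1,\dots,h\}$ be a random function. The graph $H_p$ has the parts $I_p$ and $O_p$, and a middle part consisting of the triples $(u,k,z)$ with $u\in V$, $0\le k<\ell$ and $1\le z\le h$. With $\rho_i$ and $\theta_v$ computed for $p$ and $u$, its edges are as follows.

- Join $i$ to $(u,k,z)$ if $u\in S_i$ and $\phi(\lfloor\rho_i/2^k\rfloor)=z$.
- Join $(u,k,z)$ to $v$ if $(u,v)\in E_0$, $\lfloor\theta_v/2^k\rfloor$ is odd, and $\phi(\lfloor\theta_v/2^k\rfloor-1)=z$.
- Join $i$ to $v$ if the pivot of $(i,v)$ is $p$.

For the listing version we also define $H_p'$, with two changes. Condition (5) is replaced by $a_i\le b_v$. Moreover, $i$ is joined to $v$ only if $(i,v)\in Z$ and its pivot is $p$ and is a minimizer.

**Algorithm 1** The function *product*

1. Put each vertex into $R$ independently with probability $\pi$. Choose $\phi$ uniformly, independently of $R$.
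2. Find all pivots by scanning $I_p\times O_p$ for every $p\in R$.
3. List the triangles of $H_0$ and of all $H_p$, $p\in R$.
4. For every pair, return the first among its pivot and the vertices $u$ occurring in its triangles.
5. In the listing version, also list the triangles of all $H'_p$. For each pair in $Z$, report the vertices of least value that occur in its triangles.

**Proposition 1** *Algorithm 1 always solves Problem 2, in both versions.*

*Proof* Every triangle identifies a candidate of its pair. If a pair has no pivot, all its candidates are found in $H_0$. If its pivot is $p$, every candidate preceding $p$ satisfies (6) for some $k$, and so is found in $H_p$ for any $\phi$. Hence step 4 returns the first candidate.

Now consider a pair in $Z$ with pivot $p$. If $p$ is not a minimizer, all minimizers precede it and are found in $H_p$. If $p$ is a minimizer, all minimizers satisfy $a_i\le b_v$ and are found in $H'_p$. □

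**Proposition 2** *In the dense case, consider at most $r$ calls of Algorithm 1 in which the sets $S_i$ supplied for the same row $i$ are pairwise disjoint. Together they take expected time $\widehat O(BT)$. The listing version adds $\widehat O(1)$ time per reported minimizer.*

*Proof* We first bound one call. Let $\Delta=\sum_u|I_u||O_u|$ be the total number of candidates.

For each pair, the candidates are sampled independently. So the expected number of candidates before the pivot, or of all candidates when there is no pivot, is at most $1/\pi$. The triangles of $H_0$, together with the triangles of the graphs $H_p$ that satisfy (6), therefore number at most $Bn/\pi$ in expectation.

Every other triangle comes from a collision of $\phi$ on two distinct arguments. A candidate of a pair is considered only in the graph of that pair's pivot. For each $k$ it causes such a collision with probability at most $1/h$. So the expected number of these triangles is at most $\ell\Delta/h$.

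Apart from the term for its triangles, (2) charges
$$\widehat O\big(\mu^{-c}nh(|I_p|+\mu)(|O_p|+\mu)\big)$$
to $H_p$. This also covers the scan in step 2 and the $\widetilde O(n(|I_p|+|O_p|))$ time for computing all $\rho_i$ and $\theta_v$, after which adjacency tests take constant time. The graph $H_0$ is charged $\widehat O(Bn^2/\mu^c)$. Since $\mu^c=s^4$, one call takes expected time
$$\widehat O\Big(\frac{\pi nh}{s^4}\sum_{u}(|I_u|+\mu)(|O_u|+\mu)+\frac{Bn^2}{s^4}+\frac{Bn}{\pi}+\frac{\Delta}{h}\Big).$$

We now add the calls, which use the same $E_0$ and fresh randomness. By disjointness, the numbers $|I_u|$ for a fixed $u$ add up to at most $B$. By (4), the sums over $u$ therefore total at most $(B+r\mu)(m+n\mu)=O(Bm)$. The numbers $\Delta$ total at most $Bm$. So the expected time is
$$\widehat O\Big(\frac{\pi nhBm}{s^4}+\frac{rBn^2}{s^4}+\frac{rBn}{\pi}+\frac{Bm}{h}\Big).$$
By (3), the first, third and fourth terms are $O(Bn\sqrt m/s)$. The second is $O(Bn^2/s^2)$, which is $O(BT)$ because $n/s\le\sqrt m$.

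The graphs $H'_p$ have the same sizes and the same collision bound as the graphs $H_p$. Their triangles satisfying (6) correspond one-to-one to reported minimizers. □

### 3.2 Batch of thresholds

We turn to Problem 3. Let
$$E_0=\{e:g(e)\ge t_B\},\qquad F=\{e:t_1\le g(e)<t_B\}.$$
The edges of $E_0$ belong to all networks of the batch, and each network has in addition some edges of $F$.

We run one copy of Dijkstra's algorithm for each threshold. A copy keeps a set $U$ of *settled* vertices and an estimate $\lambda(v)$ for every vertex. The unsettled vertices are stored in a heap. Initially $U=\varnothing$, $\lambda(1)=0$, and all other estimates are infinite. To *relax* $(u,v)$ means to test whether $\lambda(u)+f(u,v)<\lambda(v)$ and, if so, to lower $\lambda(v)$ to this value and make $u$ the parent of $v$. The edge is *satisfied* if $\lambda(v)\le\lambda(u)+f(u,v)$.

The copies proceed in $r$ rounds. In each round a copy settles at most $b=\lceil n/r\rceil$ vertices and maintains the following data:

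- the set $\Lambda$ of vertices that were unsettled when the round began;
- the set $S\subseteq\Lambda$ of vertices settled in this round;
- a set $C$ of *marked* vertices, with $S\subseteq C\subseteq\Lambda$;
- for some $w\in S$, a *guard* $\gamma(w)$, with a pointer back to $w$.

**Algorithm 2** One step of the copy with threshold $t_i$

```
function mark(v)
    if v ∉ C then
        add v to C
        relax every (w,v) ∈ E0 with w ∈ S

function guard(w)
    remove the present guard of w, if any
    if E0 has an edge from w to Λ \ C then
        let (w,v) be a shortest such edge
        γ(w) ← v;  mark(v)

function step()
    if no unsettled vertex has a finite estimate then return
    u ← an unsettled vertex of least estimate
    mark(u);  add u to U and to S
    relax every (u,v) ∈ E0 with v ∈ C
    relax every (u,v) ∈ F with g(u,v) ≥ t_i
    guard(u)
    if u = γ(w) for some w ∈ S then guard(w)
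```

It remains to explain how *guard* finds its edge. Sort the $E_0$-edges leaving each vertex $w$ by length. Cut this list into $r$ consecutive, possibly empty, *segments* of at most $b$ edges. A table records the segment of every edge.

At the start of a round we count, for every copy, vertex $w$ and segment of $w$, the edges of the segment that end in $\Lambda$. All these counts form one ordinary matrix product. Its left factor is the $B\times n$ matrix of the indicator vectors of the sets $\Lambda$. Its right factor is the $n\times nr$ matrix indicating the endpoints of each segment.

To execute *guard*$(w)$, copy the $r$ counts of $w$. For each $v\in C$ with $(w,v)\in E_0$, subtract one from the count of the segment containing $(w,v)$. The counts now refer to $\Lambda\setminus C$. Scan the first segment with a positive count. This finds the required edge, or shows that there is none, in time $O(r+|C|+b)$.

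**Algorithm 3** The function *batch*$(t_1,\dots,t_B)$

1. Outside the dense case, run Dijkstra's algorithm $B$ times and return.
2. Form $E_0$, $F$ and the segments, and initialize the $B$ copies.
3. Repeat $r$ times:
   - (a) In every copy set $\Lambda=V\setminus U$ and $S=C=\varnothing$, and discard all guards. Compute the segment counts.
   - (b) In every copy call *step* $b$ times.
   - (c) Call *product*, where $S_i$ is the set $S$ of copy $i$ and $X[i,u]$ is its estimate of $u$. For each pair $(i,v)$ with a returned minimizer $u$, relax $(u,v)$ in copy $i$.
4. Return the estimates and the parents.

**Proposition 3** *Algorithm 3 always solves Problem 3.*

*Proof* Fix a copy, and let $d(v)$ be the distance from 1 to $v$ in its network. A finite estimate is the length of a walk, so $\lambda\ge d$ throughout. We show that the following hold before every step.

1. Every settled vertex $u$ has $\lambda(u)=d(u)$.
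2. Every edge of the network leaving a settled vertex is satisfied, except possibly the $E_0$-edges from $S$ to $\Lambda\setminus C$.
3. If $w\in S$ has an $E_0$-edge to $\Lambda\setminus C$, then $w$ has a guard. Every guard $\gamma(w)$ lies in $C\setminus S$, and $(w,\gamma(w))$ is an $E_0$-edge no longer than any $E_0$-edge from $w$ to $\Lambda\setminus C$.
4. Distinct vertices have distinct guards.

They hold initially. Suppose that they hold before a step and that $d^*=\min_{v\notin U}d(v)$ is finite. We claim that some unsettled vertex has estimate at most $d^*$.

If $U=\varnothing$, vertex 1 is such a vertex. Otherwise, take a shortest path to a nearest unsettled vertex, and let $(w,v)$ be its first edge leaving $U$. Then $d(w)+f(w,v)\le d^*$. If this edge is satisfied, $v$ proves the claim. If it is not, property 2 shows that it is an $E_0$-edge from $S$ to $\Lambda\setminus C$. By property 3, the vertex $w$ has an unsettled guard. The edge to this guard is satisfied by property 2, so
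$$\lambda(\gamma(w))\le d(w)+f(w,\gamma(w))\le d(w)+f(w,v)\le d^* .$$
This proves the claim. The selected vertex $u$ therefore satisfies $d^*\le d(u)\le\lambda(u)\le d^*$, which preserves property 1.

The estimate of a settled vertex never changes, so a satisfied edge leaving it stays satisfied. An edge between two settled vertices is satisfied by property 1 and the triangle inequality. The remaining edges required by property 2 are relaxed in *mark* and *step*.

A new guard is chosen outside $C$. It is therefore unsettled and different from all other guards, which preserves property 4. The set $\Lambda\setminus C$ only shrinks during a round, so a guard remains valid until it is settled. At that moment it guards exactly one vertex, and the last line of *step* treats that vertex again. This preserves property 3.

Step 3(c) satisfies all $E_0$-edges leaving $S$, so the four properties hold at the start of the next round. By the claim, every step settles a vertex as long as a reachable vertex is unsettled. Since $rb\ge n$, all reachable vertices are settled. Each parent edge leaves an earlier settled vertex and attains the final estimate, so the parents form a shortest path tree. □

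**Proposition 4** *For any integer $1\le r=O(B^{0.06})$, steps 2–4 of Algorithm 3 take $\widetilde O(Bn^2/r+B|F|)$ time, apart from the calls of product. With the parameters (3), Algorithm 3 takes expected time $\widehat O(BT+B|F|)$.*

*Proof* A step calls *guard* at most twice and marks at most three vertices. Hence $|C|\le3b$ throughout a round. Apart from scanning the $F$-edges of the settled vertex, a step takes $\widetilde O(b+r)$ time. Resetting a copy and applying the result of *product* take $\widetilde O(n)$ time per round. As $r=O(\sqrt n)$, one copy costs $\widetilde O(n^2/r+|F|)$.

Compute the counts by Strassen's algorithm on $B\times B$ blocks. This takes $O(rn^2B^{0.81})$ time per round. Over $r$ rounds it is $O(Bn^2/r)$, because $r^3=O(B^{0.18})$. The same bound covers step 2, up to a logarithmic factor.

With (3) we have $n^2/r\le T$. A copy settles each vertex once, so its sets $S$ in different rounds are disjoint, and Proposition 2 applies. Outside the dense case, the time is $O(B(m+n\log n))=\widetilde O(BT)$. □

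### 3.3 Complete Pareto front algorithm

Let $g_1<\dots<g_q$ be the distinct capacities. Let $D(j)$ be the distance from 1 to $n$ in $N_{g_j}$, and put $D(q+1)=\infty$. The sequence $D$ is nondecreasing. Call $j\le q$ a *breakpoint* if $D(j)<D(j+1)$. The next lemma is the threshold principle underlying [1–3].

**Lemma 1** *The classes correspond bijectively to the breakpoints. The class $P_i$ of the breakpoint $j$ has $(x_i,y_i)=(D(j),g_j)$ and consists of all shortest $(1,n)$-paths of $N_{g_j}$. An edge $(u,v)$ lies in $G_i$ if and only if*
$$g(u,v)\ge y_i,\qquad d_i(u)+f(u,v)=d_i(v),\qquad d_i(v)+d_i'(v)=x_i. \tag{7}$$
*The $(1,n)$-paths of $G_i$ are exactly the paths of $P_i$.*

*Proof* Let $j$ be a breakpoint and $\alpha$ a shortest $(1,n)$-path of $N_{g_j}$. Every $(1,n)$-path of capacity greater than $g_j$ has length at least $D(j+1)>x(\alpha)$. Every one of capacity $g_j$ has length at least $x(\alpha)$. So $y(\alpha)=g_j$, and $\alpha$ is Pareto optimal.

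Conversely, let $\alpha$ be Pareto optimal with capacity $g_j$. Then $x(\alpha)=D(j)$ and $D(j+1)>x(\alpha)$, since otherwise $\alpha$ would be dominated.

Condition (7) says that $(u,v)$ lies on a $(1,n)$-walk of length $x_i$ in $N_{y_i}$. Such a walk is a path, because lengths are positive. Finally, summing the middle equation of (7) along a $(1,n)$-path of $G_i$ shows that its length is $x_i$. □

The classical method discovers each threshold from the previous one. To form batches we search for all breakpoints at once. Put
$$\delta=\frac{c}{4+3c}=\frac3{193}>\frac1{65}.$$

The function *distances* receives $k\ge1$ distinct thresholds. It sorts them, sets $B=\lceil\min\{k,n\}^{1-\delta}\rceil$, and calls *batch* on consecutive groups of $B$ thresholds. The last group is padded by repeating its last threshold.

**Lemma 2** *The function distances computes the distances from vertex 1 and a shortest path tree for all $k$ thresholds in expected time $\widehat O(kn\sqrt m/\min\{k,n\}^{\delta})$.*

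*Proof* There are at most $2k/B$ groups, and their sets $F$ are pairwise disjoint. By Proposition 4, the total time is $\widehat O(kT+Bm)$. Since $(1-\delta)c/(4+2c)=\delta$, we have $s=\Theta(\min\{k,n\}^\delta)$. Moreover, $B=O(k/\min\{k,n\}^\delta)$ and $m\le n\sqrt m$. □

**Algorithm 4** The function *front*

1. Sort the capacities and compute $D(1)$. Start with the single interval $[1,q+1]$.
2. While some interval $[j,j']$ has $j'-j\ge2$, do the following.
   - (a) Evaluate $D$ at the midpoints $\lfloor(j+j')/2\rfloor$ of all such intervals, by one call of *distances*.
   - (b) Split each of them at its midpoint. Keep a half only if $D$ differs at its two ends.
3. The remaining intervals have the form $[j,j+1]$. Call *distances* for their thresholds $g_j$, once in $N$ and once in the reversed network with source $n$. Output the points, the labels and the tree paths from 1 to $n$.
4. In the explicit version, process each group of step 3 as follows.
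   - (a) Outside the dense case, test (7) directly for every edge and class.
   - (b) In the dense case, test (7) directly for the edges of $F$. Call *product* with $S_i=\{u:d_i(u)<\infty\}$ and $X[i,u]=d_i(u)$. Let $Z$ consist of the pairs $(i,v)$, excluding padding rows, whose least value is $d_i(v)$ and for which $d_i(v)+d'_i(v)=x_i$. Call the listing version with $Z$. For each reported minimizer $u$ of $(i,v)$, add $(u,v)$ to $G_i$.

**Theorem 1** *Algorithm 4 always solves Problem 1, in both versions. Step 2 has at most $\lceil\log_2q\rceil$ iterations, and every call of distances receives at most $K$ thresholds.*

*Proof* Since $D$ is nondecreasing, an interval $[j,j']$ contains a breakpoint in $\{j,\dots,j'-1\}$ exactly when $D(j)<D(j')$. So no breakpoint is lost, and each retained interval contains one. These index sets are disjoint, so by Lemma 1 there are at most $K$ intervals at any time. Each iteration halves their lengths, rounding up. At the end, the intervals identify exactly the breakpoints. Lemma 1 and Proposition 3 show that the output of step 3 is correct.

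In step 4(b), every candidate of $(i,v)$ has value at least $d_i(v)$, because $E_0$ is contained in $N_{y_i}$. Hence the minimizers of the pairs in $Z$ give exactly the $E_0$-edges satisfying (7). Proposition 1 completes the proof. □

**Example 1** Take the network of [3, Example 1], with its edges written as $(u,v;f,g)$:
$$(1,2;2,4),\ (1,3;5,3),\ (2,3;3,5),\ (2,4;6,4),\ (2,5;5,3),\ (3,4;3,6),\ (3,5;1,1),\ (4,5;1,7).$$
At the capacities $1,3,4,5,6,7$, the values of $D$ are $6,7,9,\infty,\infty,\infty$. The nondominated points are $(6,1)$, $(7,3)$ and $(9,4)$. The last class has the labels $d_3=(0,2,5,8,9)$ and $d'_3=(9,7,4,1,0)$. Condition (7) selects the edges $(1,2),(2,3),(2,4),(3,4),(4,5)$, so $P_3=\{(1,2,4,5),(1,2,3,4,5)\}$.

**Theorem 2** *Let $N$ have positive real lengths and $K$ classes, and let $\bar K=\min\{K,n\}$. Algorithm 4 solves Problem 1 in expected time*
$$\widetilde O\big(Kn\sqrt m\,/\,\bar K^{1/65}\big).$$
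*The explicit version takes additional expected time $\widetilde O(M^{1+o(1)})$.*

*Proof* The function $k\mapsto k/\min\{k,n\}^\delta$ is increasing. By Theorem 1 and Lemma 2, the $O(\log n)$ calls of *distances* take expected time $\widehat O(Kn\sqrt m/\bar K^\delta)$. This also covers sorting the capacities and writing $O(Kn)$ labels and path edges.

In step 4, the direct tests in (a) cost $O(BT)$ per group, and those in (b) cost $O(Bm)$ over all groups. By Proposition 2, the two product calls of a group cost $\widehat O(BT)$, plus $\widehat O(1)$ for each edge reported. So step 4 adds only $\widehat O(M)$ to the previous bound.

In every call we have $\mu\le\bar K\le M$. The hidden factor $\mu^{o(1)}$ is absorbed in the first bound because $\delta>1/65$, and in the second because it is at most $M^{o(1)}$. □

Since $K\le m\le n^2$, Problem 1 without the explicit digraphs always takes expected time $\widetilde O(n^{4-1/65})$. The worst case of (1) is $n^4$.

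### 3.4 Variants and applications

Randomness is used only in Algorithm 1, which can be replaced by a deterministic product at a cost in the exponent.

**Corollary 1** *The nondominated points and the labels of all classes can be computed deterministically in $\widetilde O(Kn^2/\bar K^{0.0035})$ time.*

*Proof* By [8, Theorem 1.1], the min-plus product of two real $\nu\times\nu$ matrices can be computed deterministically in $O(\nu^{3-\varepsilon})$ time, with $\varepsilon=0.0070271$, using only additions, subtractions and comparisons of reals.

Omit step 1 of Algorithm 3. In step 3(c), apply this product to $B\times B$ blocks, representing absent entries by a number larger than twice the total edge length. Lower the estimates to the resulting least values, without recording parents. The proof of Proposition 3 still shows that the distances are correct.

One round costs $O(n^2B^{1-\varepsilon})$ for the product. With $r=\lceil B^{\varepsilon/2}\rceil$, Proposition 4 gives $\widetilde O(n^2B^{1-\varepsilon/2}+B|F|)$ per group. For $k$ thresholds take $B=\lceil\min\{k,n\}^{2/(2+\varepsilon)}\rceil$. As in Lemma 2, the total is $\widetilde O(kn^2/\min\{k,n\}^{\varepsilon/(2+\varepsilon)})$. Finally, $\varepsilon/(2+\varepsilon)>0.0035$, and Theorem 1 applies. □

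**Corollary 2** *Suppose that the $m$ edges of a digraph with positive real lengths are deleted, or inserted, in an order known in advance, where $m\ge n-1$. The distances from a fixed source at any $k$ prescribed moments can be computed in expected time $\widetilde O(kn\sqrt m/\min\{k,n\}^{1/65})$.*

*Proof* Give each edge its deletion time as its capacity, reversing time in the case of insertions. Apply Lemma 2, which does not use reachability from the source. □

With $k=m$, this gives total time $\widetilde O(n^{4-1/65})$ for the offline version of the problem in [6, Open Question 1].

The quickest path problem [17] asks for a path minimizing $x(\alpha)+\sigma/y(\alpha)$ for a given $\sigma\ge0$. Its optimum is attained at a nondominated point. It is therefore solved within the first bound of Theorem 2, followed by $K$ evaluations of the objective.

## 4 Conclusion

In dense networks, the complete Pareto front of the minimal length maximal capacity problem costs polynomially less than one shortest path computation per class, provided that the number of classes is polynomial in $n$. The result holds for real lengths, and the class digraphs are listed in further time almost linear in their size.

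The method has two limits. It gives no gain when $m$ is polynomially smaller than $n^2/\bar K^{6/193}$, and its exponent is small. A triangle listing bound $\nu^{o(1)}(\nu^{3-c}+\tau)$ with a larger $c\le1/8$ would improve both, through $\delta=c/(4+3c)$. Whether (1) can be improved polynomially for all $m\ge n^{1+\Omega(1)}$ is left open.
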